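\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\dfn}{\triangleq}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{Correcting Faulty Binary Classifiers Under Log-Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error-correcting output codes assemble a $K$-class classifier from binary ones so that a few failures do no harm. We ask whether this is possible for probability estimates scored by log-loss. A code is said to correct $t$ errors if, whatever $t$ of its classifiers output, the multiclass regret is at most a constant times the total regret of the others. We introduce the isolation distance of a code, and prove that a code corrects $t$ errors if and only if this distance is at least $2t+1$. Below this threshold, a binary regret of $\epsilon$ can cause a multiclass regret of $\Omega(\sqrt{\epsilon})$ under any decoder.

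The shortest codes correcting $t$ errors use exactly $(2t+1)(K-1)$ classifiers, and they are precisely the unions of $2t+1$ trees. Coding therefore gains nothing over repetition, although $O(K+t)$ classifiers suffice for regret $\sqrt{\epsilon}$. Randomized labels do not lower the count. If each binary problem may depend on the outputs of earlier classifiers, the minimum is exactly $(t+1)K-1$.
\end{abstract}

\section{Introduction}
A classification problem with $K$ classes is often solved by training several binary classifiers, each separating one set of classes from another, and combining their outputs. The list of binary problems is called an \emph{output code} \cite{DB,ASS}. One vs.\ all (OVA), all-pairs and hierarchical classification are examples. The main argument for longer codes is error correction. If the observation determines the class and the classifiers output bits, then a code of Hamming distance $2t+1$ survives the failure of any $t$ classifiers, and length $O(\log K+t)$ is enough.

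Output codes are also used to estimate class probabilities \cite{HT,Zad,HWL}. Regret bounds for this task are known under squared loss \cite{LB,CPT}. Under zero-one loss there are consistency conditions for general codes \cite{Ram,Kumoi}, an analysis of error exponents \cite{KYKH}, and error-correcting constructions based on tournaments \cite{ECT}. The closest work to ours is that of Ben-Yishai and Ordentlich \cite{BO}, who studied log-loss. They bounded the regret of OVA by the sum of its binary regrets, and expressed the regret of a tree as a weighted sum of its node regrets. Both guarantees are linear in the binary regrets, and both become void when a single classifier fails.

This paper asks which codes obey a guarantee of that form, and how many classifiers are needed to keep it when $t$ of them fail. To our knowledge, neither question has been considered before. The answers differ from the classical ones because log-loss is sensitive to relative errors in small probabilities. A classifier that groups a rare class with a common one can misjudge the rare class almost for free.

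We first identify the quantity that replaces Hamming distance, which we call the \emph{isolation distance}. A code corrects $t$ errors exactly when this distance is at least $2t+1$ (Theorems~\ref{thm:ach} and~\ref{thm:conv}). There is no intermediate behavior: the worst-case multiclass regret is either linear in the binary regret or at least of the order of its square root. The two distances can be very far apart. The exhaustive code of \cite{DB} has Hamming distance $2^{K-2}$, yet under log-loss it does not correct a single error.

We then show that correcting $t$ errors takes $(2t+1)(K-1)$ classifiers, and that unions of $2t+1$ trees are the only codes of this length that do so (Theorem~\ref{thm:length}). For $t=0$, this characterizes hierarchical classification as the shortest construction with a linear regret bound. For unions of trees, a median decoder attains the optimal constant, which is one (Theorem~\ref{thm:forest}). If a square-root bound is acceptable, the length drops from order $Kt$ to order $K+t$ (Theorem~\ref{thm:sqrt}).

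Lastly, we allow randomized labels and binary problems chosen adaptively. Randomization does not reduce the number of classifiers. Adaptivity reduces it to exactly $(t+1)K-1$ (Theorems~\ref{thm:general} and~\ref{thm:adaptive}).

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:general} treats general codes, Section~\ref{sec:forest} the shortest codes, and Section~\ref{sec:dense} codes in which every classifier uses every class. Section~\ref{sec:adaptive} deals with randomized and adaptive reductions. Examples and open points appear in Section~\ref{sec:examples}, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation\label{sec:form}}
Let $\Y=\{0,\ldots,K-1\}$ with $K\geq3$. We first fix the observation and omit it from the notation. The label has distribution $P$, and we write $p_i=P(i)$. The log-loss regret of an estimate $Q$ is $R(P,Q)\dfn D(P\|Q)$, in natural units. The regret of using $\mathrm{Ber}(q)$ in place of $\mathrm{Ber}(p)$ is denoted by $r(p,q)$.

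A \emph{column} is a pair $(A,B)$ of disjoint nonempty subsets of $\Y$, called its \emph{sides}. Its classifier is trained on the samples with labels in $A\cup B$, and estimates the probability that such a label is in $A$. A \emph{code} of length $m$ is a list of columns $(A_j,B_j)$, $j=1,\ldots,m$, with repetitions allowed. These are the ternary codes of \cite{ASS}. If classifier $j$ outputs $q_j\in[0,1]$, its regret per multiclass sample is
\begin{equation}\label{eq:rho}
\rho_j(P,q_j)\dfn P(A_j\cup B_j)\; r\!\left(\frac{P(A_j)}{P(A_j\cup B_j)},\,q_j\right),
\end{equation}
taken to be zero if $P(A_j\cup B_j)=0$. An output is \emph{exact for $P$} if this regret is zero. For a set $G$ of columns, put $\rho_G(P,q)\dfn\sum_{j\in G}\rho_j(P,q_j)$. We drop the subscript when $G$ is the whole code.

\begin{definition}[Error correction]\label{def:correct}
A decoder maps $q\in[0,1]^m$ to a distribution $Q$ on $\Y$. A set $G$ of columns is admissible if $|G|\geq m-t$. A code corrects $t$ errors with constant $C<\infty$ if some decoder satisfies
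\begin{equation}\label{eq:correct}
R(P,Q)\leq C\rho_G(P,q)\qquad\text{for all $P$, all $q$ and all admissible $G$.}
\end{equation}
\end{definition}
The classifiers in $G$ are called \emph{sound} and the others \emph{faulty}. Sound classifiers need not be exact, and the decoder knows neither $G$ nor $\rho_G$.

In this language, \cite[Theorem 1]{BO} states that OVA, whose columns are $(\{i\},\Y\setminus\{i\})$, corrects zero errors with constant one. A \emph{tree} is the code obtained from a full binary tree with leaf set $\Y$. Each of the $K-1$ internal nodes contributes the column whose sides are the leaf sets of its two children. Its estimate $Q^{\mathrm{tree}}(i)$ is the product of the estimated branch probabilities on the path to $i$. By \cite[Theorem 2]{BO},
\begin{equation}\label{eq:tree}
R(P,Q^{\mathrm{tree}})=\rho(P,q).
\end{equation}

We will treat divergences one coordinate at a time. For $a,b\geq0$ let
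\[
\psi(a,b)\dfn a\log\frac ab-a+b,
\]
where $\psi(0,b)=b$, and $\psi(a,0)=\infty$ for $a>0$. Then $D(P\|Q)=\sum_i\psi(p_i,Q(i))$. The function $\psi(a,\cdot)$ is convex and has its minimum, zero, at $a$. Also,
\begin{equation}\label{eq:psi}
(\sqrt a-\sqrt b)^2\leq\psi(a,b)\leq\frac{(a-b)^2}{b},\qquad
\psi(a,b)\leq2(\sqrt b-\sqrt a)^2\ \text{ if }b\geq a.
\end{equation}
The first two bounds follow from $\log x\leq x-1$ at $x=\sqrt{b/a}$ and $x=a/b$. The third follows by integrating $1-a/x\leq2(1-\sqrt{a/x})$ over $[a,b]$.

For nonnegative vectors $\mu,\nu$ with positive sums $|\mu|,|\nu|$, direct expansion gives
\[
|\mu|\,D\!\left(\frac{\mu}{|\mu|}\Big\|\frac{\nu}{|\nu|}\right)=\sum_i\psi(\mu_i,\nu_i)-\psi(|\mu|,|\nu|).
\]
Dropping the last term yields two bounds that we use repeatedly:
\begin{align}
R(P,\nu/|\nu|)&\leq\sum_i\psi(p_i,\nu_i),\label{eq:norm}\\
\rho_j\!\left(P,\frac{\alpha}{\alpha+\beta}\right)&\leq\psi(P(A_j),\alpha)+\psi(P(B_j),\beta).\label{eq:col}
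\end{align}
If $\nu=0$, the right side of \eqref{eq:norm} is infinite, and we let $\nu/|\nu|$ stand for the uniform distribution.

\section{General Output Codes\label{sec:general}}
\begin{definition}[Isolation distance]
Let $U\subset\Y$ be nonempty and let $i\notin U$. A column isolates $i$ from $U$ if one of its sides contains $i$ and is disjoint from $U$, while the other side meets $U$. Let $N(i,U)$ be the number of such columns. The isolation distance of the code is
\[
\Delta\dfn\min_{i,U}N(i,U).
\]
\end{definition}
Restricting the minimum to $|U|=1$ gives the Hamming distance, namely the least number of columns that put two given classes on opposite sides.

\subsection{Achievability}
We begin with a local inequality. For a positive distribution $P$ and $f\in\mathbb{R}^K$, let $\bar f_A\dfn\sum_{i\in A}p_if_i/P(A)$ and
\[
\E_P(f)\dfn\sum_{j=1}^m\frac{P(A_j)P(B_j)}{P(A_j)+P(B_j)}\,(\bar f_{A_j}-\bar f_{B_j})^2 .
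\]
The point of the next lemma is that its constant does not depend on $P$.

\begin{lemma}[Variance bound]\label{lem:var}
If $\Delta\geq1$, then $\Var_P(f)\leq 4(2K)^{4K}\E_P(f)$ for all positive $P$ and all $f$.
\end{lemma}
\begin{proof}
Subtracting the mean, assume that $\sum_yp_yf_y=0$ and $f\neq0$. The ratio of $V\dfn\sum_yp_yf_y^2$ to $\E_P(f)$ is unchanged by rescaling $f$ or the weights $p_y$. We rescale both so that a class maximizing $p_yf_y^2$ has $p_y=f_y=1$. The weights no longer sum to one, and $V\leq K$.

For a threshold $s$, define
\[
w_y(s)\dfn p_y(f_y-s),\qquad \Gamma(s)\dfn\sum_y\max\{w_y(s),0\}.
\]
The function $\Gamma$ is continuous and nonincreasing, vanishes for large $s$, and has $\Gamma(1/2)\geq1/2$. Let $\gamma_k\dfn\frac12(2K)^{-2k}$. There are therefore thresholds $1/2\leq s_0<\cdots<s_{K-1}$ with $\Gamma(s_k)=\gamma_k$.

Say that a class $y$ \emph{blocks} $k$ if $2\gamma_{k+1}<-w_y(s_k)\leq2\gamma_k$. In that case every $k'>k$ has $-w_y(s_{k'})>2\gamma_{k+1}\geq2\gamma_{k'}$. Hence each class blocks at most one index. A class maximizing $f_y$ blocks none, since its $w_y(s_k)$ is positive whenever $\Gamma(s_k)$ is. So some $k\in\{0,\ldots,K-1\}$ is not blocked. Fix it, and write $s=s_k$, $\gamma=\gamma_k$, $w_y=w_y(s)$ and $w(A)=\sum_{y\in A}w_y$.

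Let $U\dfn\{y:w_y<-2\gamma\}$, and choose $i$ with $w_i\geq\gamma/K$. Since $k$ is not blocked, every $y\notin U$ has $w_y\geq-2\gamma_{k+1}=-\gamma/(2K^2)$. Consequently,
\begin{align}
w(B)&\geq\gamma/(2K)&&\text{if $i\in B$ and $B\cap U=\emptyset$,}\label{eq:wB}\\
w(A)&\leq\gamma-2\gamma=-\gamma&&\text{if $A\cap U\neq\emptyset$.}\label{eq:wA}
\end{align}
As $w(\Y)=-s\sum_yp_y<0$, \eqref{eq:wB} shows that $U$ is nonempty. Thus some column isolates $i$ from $U$. Let $B$ be its side containing $i$, let $A$ be the other side, and let $\beta,\alpha$ be their respective weights. By \eqref{eq:wB} and \eqref{eq:wA},
\[
\bar f_B-\bar f_A=\frac{w(B)}{\beta}-\frac{w(A)}{\alpha}\geq\frac{\gamma}{2K}\cdot\frac{\alpha+\beta}{\alpha\beta}.
\]
Moreover $\bar f_B>s\geq1/2$, so Jensen's inequality gives $\beta/4\leq\beta\bar f_B^2\leq V\leq K$. Keeping only this column in $\E_P(f)$, we get
\[
\E_P(f)\geq\frac{\gamma^2}{4K^2}\cdot\frac{\alpha+\beta}{\alpha\beta}\geq\frac{\gamma^2}{4K^2\beta}\geq\frac{\gamma^2}{16K^3}.
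\]
Therefore $V/\E_P(f)\leq16K^4/\gamma_{K-1}^2=4(2K)^{4K}$.
\end{proof}

The next lemma turns a variance bound into a regret bound. Its proof is the usual argument for relatively strongly convex functions \cite{LFN}. A similar passage from $\chi^2$ to divergence occurs in the study of less noisy channels \cite{MP}. The decoder differs from that of \cite{HT}, where the binary divergences have their arguments in the opposite order.

\begin{lemma}[Minimum regret decoding]\label{lem:dec}
Suppose that $\Var_P(f)\leq c\,\E_P(f)$ for all positive $P$ and all $f$. Given $q$, let $Q$ minimize $\rho(\cdot,q)$ over all distributions. Then $R(P,Q)\leq c\rho(P,q)$ for every $P$.
\end{lemma}
\begin{proof}
Let $\phi(x)=-x\log x$, $H(P)=\sum_i\phi(p_i)$ and $H_j(P)=\phi(P(A_j))+\phi(P(B_j))-\phi(P(A_j\cup B_j))$. Then
\begin{equation}\label{eq:expand}
\rho(P,q)=\sum_j\left(P(A_j)\log\frac1{q_j}+P(B_j)\log\frac1{1-q_j}\right)-\sum_jH_j(P).
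\end{equation}
If this is infinite for every $P$, there is nothing to prove. Otherwise it is finite exactly on a face of the simplex. On that face the first sum is linear and $\rho(\cdot,q)$ is continuous, so a minimizer exists.

At a positive $P$, every direction tangent to the simplex has the form $(p_if_i)_i$ with $\sum_ip_if_i=0$. The second derivative of $H$ in this direction is $-\Var_P(f)$. That of $H_j$ is
\[
-P(A_j)\bar f_{A_j}^2-P(B_j)\bar f_{B_j}^2+P(A_j\cup B_j)\bar f_{A_j\cup B_j}^2,
\]
which is minus the $j$th term of $\E_P(f)$. Hence $H-c\sum_jH_j$ is convex in the interior of the simplex, and by continuity on all of it. It follows that $c\rho(\cdot,q)+H$ is convex on the face.

Take $P$ in the face and let $Q_s=(1-s)Q+sP$, $0<s<1$. Convexity and $\rho(Q_s,q)\geq\rho(Q,q)$ give
\[
H(Q_s)-(1-s)H(Q)-sH(P)\leq cs\big(\rho(P,q)-\rho(Q,q)\big).
\]
The left side equals $sD(P\|Q_s)+(1-s)D(Q\|Q_s)$. Thus $D(P\|Q_s)\leq c\rho(P,q)$. Let $s\to0$ and use the lower semicontinuity of divergence.
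\end{proof}

\begin{theorem}[Linear regret]\label{thm:ach}
A code with $\Delta\geq2t+1$ corrects $t$ errors with constant $4K(2K)^{4K}$.
\end{theorem}
\begin{proof}
Let $c=4(2K)^{4K}$. For admissible $G$ and $G'$, the subcode $G\cap G'$ omits at most $2t$ columns, so its isolation distance is at least one. Let $Q_{G\cap G'}$ be its minimum regret estimate. The decoder outputs $Q=\nu/|\nu|$, where
\[
\nu_i\dfn\max_G\min_{G'}Q_{G\cap G'}(i)
\]
and both sets range over the admissible sets. Fix $P$ and an admissible $G_0$. Choosing $G=G_0$, and then $G'=G_0$, shows that
\[
\min_GQ_{G_0\cap G}(i)\leq\nu_i\leq\max_GQ_{G_0\cap G}(i).
\]
By the convexity of $\psi(p_i,\cdot)$ and Lemmas~\ref{lem:var} and~\ref{lem:dec},
\[
\psi(p_i,\nu_i)\leq\max_G\psi(p_i,Q_{G_0\cap G}(i))\leq\max_GD(P\|Q_{G_0\cap G})\leq c\rho_{G_0}(P,q).
\]
Sum over $i$ and apply \eqref{eq:norm}.
\end{proof}

We now restore the observation $X$. Classifier $j$ becomes a function $q_j(x)$, and the decoder is applied at each $x$. Let $r_j$ be the conditional regret of classifier $j$ under its own training distribution, which is the law of $(X,Y)$ given $Y\in A_j\cup B_j$.

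\begin{corollary}[Conditional regret]\label{cor:cond}
If a decoder satisfies \eqref{eq:correct}, then for every $P_{XY}$ and every admissible $G$,
\[
D(P_{Y|X}\|Q_{Y|X}\mid P_X)\leq C\sum_{j\in G}\Pr(Y\in A_j\cup B_j)\,r_j .
\]
\end{corollary}
\begin{proof}
Average \eqref{eq:correct} over $x\sim P_X$. By Bayes' rule, the mean of $\rho_j(P_{Y|X=x},q_j(x))$ is $\Pr(Y\in A_j\cup B_j)r_j$, as in \cite[Corollary 3]{BO}.
\end{proof}

\subsection{Converse}
\begin{theorem}[Square-root lower bound]\label{thm:conv}
Let $\Delta\leq2t$ and $0<\epsilon\leq1$. For every decoder, even one designed for this $\epsilon$, there are $P$, $q$ and an admissible $G$ such that
\[
\rho_G(P,q)\leq\epsilon\qquad\text{and}\qquad R(P,Q)\geq\sqrt{\frac{\epsilon}{32mK}}.
\]
Hence a code corrects $t$ errors if and only if $\Delta\geq2t+1$.
\end{theorem}
\begin{proof}
Choose $i,U$ with $N(i,U)\leq2t$. Partition the columns isolating $i$ from $U$ into sets $F_0,F_1$ of size at most $t$ each. Let $\delta=\sqrt{\epsilon/(2mK)}<1/2$. Let $P_0$ be uniform on $U$, and let $P_1$ put mass $\delta$ on $i$ and spread the rest uniformly on $U$.

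Take $q_j$ exact for $P_1$ if $j\in F_0$ or if $A_j\cup B_j$ is disjoint from $U$. Take all other $q_j$ exact for $P_0$. Under $P_0$, every column outside $F_0$ then has zero regret.

Consider a column $j\notin F_1$ with positive regret under $P_1$. It is not in $F_0$, so it does not isolate $i$ from $U$, and $A_j\cup B_j$ meets $U$. It contains $i$, since $P_0$ and $P_1$ are proportional away from $i$. Say $i\in B_j$. Then $B_j$ meets $U$, as otherwise the column would be isolating. Thus $P_0(B_j)\geq1/K$. Applying \eqref{eq:col} with $\alpha=(1-\delta)P_0(A_j)$ and $\beta=(1-\delta)P_0(B_j)$, and then \eqref{eq:psi}, gives
\[
\rho_j(P_1,q_j)\leq\psi(\beta+\delta,\beta)\leq\delta^2/\beta\leq2K\delta^2 .
\]
So under $P_1$ the total regret outside $F_1$ is at most $2mK\delta^2=\epsilon$.

The decoder returns the same $Q$ in both situations. By \eqref{eq:psi}, $R(P_0,Q)\geq Q(i)$ and $R(P_1,Q)\geq(\sqrt\delta-\sqrt{Q(i)})^2$. One of these is at least $\delta/4$, which is the stated bound. Letting $\epsilon\to0$ rules out \eqref{eq:correct}, and Theorem~\ref{thm:ach} gives the other direction.
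\end{proof}

The proof in fact bounds the squared Hellinger distance from below, so the effect is not due to the unboundedness of log-loss. Nor is it due to the weights in Corollary~\ref{cor:cond}. Let $X$ take two equally likely values, one carrying the example above and the other a uniform label with exact outputs. All the weights then lie in $[1/K,1]$, and the square-root behavior persists.

\subsection{The size of the constant}
The codes of Section~\ref{sec:forest} have constant one. For arbitrary codes, the order $K^{\Theta(K)}$ in Theorem~\ref{thm:ach} cannot be improved.

\begin{proposition}[Worst-case constant]\label{prop:const}
For $n\geq3$ and $K=10n+6$, there is a code with $\Delta\geq1$ for which \eqref{eq:correct} with $t=0$ requires $C\geq n^{2n}3^{-K}=K^{(1/5-o(1))K}$.
\end{proposition}
\begin{proof}
Assign values $f_y$ to half of the classes: $2n$ classes get the value $0$, and three classes get each of $1,n,\ldots,n^n$. The other half is a mirror copy, with values $2n^n-f_y$. Let $P$ be uniform, and let the code consist of all columns with $|\bar f_A-\bar f_B|\leq1$.

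Suppose that no column isolates $i$ from $U$, and let $M=\Y\setminus U$. Then every column of the code with $i\in B\subseteq M$ has $A\subseteq M$. We describe sides by their lists of values. Since classes of equal value are interchangeable, all classes with a value listed in $A$ belong to $M$. By symmetry, assume that $a\dfn f_i\leq n^n$.

If $a=n^n$, the columns $B=(a)$, $A=(b,2n^n-b)$ put every value $b$ in $M$. Otherwise $na$ is also one of the values, and we use the following columns in order:
\begin{align*}
B&=(a), & A&=(na,\ 1,\ \text{and $n-2$ zeros}),\\
B&=(a,n^h), & A&=(na,\ n^{h+1},\ \text{and $2n-2$ zeros}), && h=0,\ldots,n-1,\\
B&=(a,n^n,n^n), & A&=(a,\ b,\ 2n^n-b), && \text{for each value } b<n^n.
\end{align*}
In each line the two means differ by at most $1/n$, and there are enough classes of each value to make the sides disjoint. The first line puts the values $0$ and $1$ in $M$, the second all values up to $n^n$, and the third the rest. In both cases $U$ is empty, a contradiction. Hence $\Delta\geq1$.

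Let $q$ be exact for $P$. A decoder satisfying \eqref{eq:correct} must output $P$. Now apply \eqref{eq:correct} to $P_s(y)=p_y(1+s(f_y-n^n))$ and let $s\to0$. The second derivatives computed in Lemma~\ref{lem:dec} give $\Var_P(f)\leq C\E_P(f)$. Finally, $\Var_P(f)\geq(4n/K)n^{2n}\geq n^{2n}/3$, while $\E_P(f)\leq m/4\leq3^K/4$.
\end{proof}

\section{Forests\label{sec:forest}}
A \emph{$k$-forest} is a code whose columns can be partitioned into $k$ trees, which may be equal or different. The following theorem plays the role of the Singleton bound. Its right side is a product of the distance and the dimension $K-1$, where the classical bound has a sum.

\begin{theorem}[Shortest codes]\label{thm:length}
Every code satisfies
\[
m\geq\Delta(K-1),
\]
with equality if and only if it is a $\Delta$-forest. A $k$-forest has $\Delta=k$.
\end{theorem}
\begin{proof}
A column $(A,B)$ isolates $i$ from $\{0,\ldots,i-1\}$ exactly when $i=\max\{\min A,\min B\}$. Therefore
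\begin{equation}\label{eq:chain}
\sum_{i=1}^{K-1}N(i,\{0,\ldots,i-1\})=m,
\end{equation}
which proves the inequality. The same identity holds for every ordering of the classes, and every pair $(i,U)$ appears in some ordering. So if $m=\Delta(K-1)$, then $N(i,U)=\Delta$ for all pairs.

In a tree, the lowest ancestor of $i$ having a descendant in $U$ isolates $i$ from $U$. Since $m=K-1$, it follows that $N\equiv1$. A $k$-forest thus has $N\equiv k$ and attains equality.

Conversely, suppose that $m=\Delta(K-1)$ with $\Delta\geq1$. Let $g(S)$ count the columns both of whose sides meet $S$. Then $g$ vanishes on singletons, and $g(U\cup\{i\})-g(U)=N(i,U)=\Delta$. Hence $g(S)=\Delta(|S|-1)$ for nonempty $S$. Writing $\chi_T(S)$ for the indicator that $T$ meets $S$, this reads
\begin{equation}\label{eq:chi}
\sum_{j=1}^m\left(\chi_{A_j}+\chi_{B_j}-\chi_{A_j\cup B_j}\right)=\Delta\Big(\sum_i\chi_{\{i\}}-\chi_\Y\Big),
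\end{equation}
which also holds at $S=\emptyset$. The functions $\chi_T$, $T\neq\emptyset$, are linearly independent, because the functions $1-\chi_T$ are distinct nonconstant multilinear monomials in the indicators of the events $i\notin S$.

Compare coefficients in \eqref{eq:chi}. Exactly $\Delta$ columns have $A_j\cup B_j=\Y$. Every $T$ with $1<|T|<K$ occurs as a union $A_j\cup B_j$ as many times as it occurs as a side. We can therefore pick a column with union $\Y$, split each of its non-singleton sides by another column, and continue down to singletons. The chosen columns have distinct unions and form a tree. Deleting them lowers every $N(i,U)$ by one and the length by $K-1$. Induction on $\Delta$ completes the proof.
\end{proof}

By Theorems~\ref{thm:conv} and~\ref{thm:length}, the shortest codes correcting $t$ errors are exactly the $(2t+1)$-forests. Forests are used in practice under the name of ensembles of nested dichotomies, where the tree estimates are averaged \cite{FK}. An average does not satisfy \eqref{eq:correct} for $t\geq1$, since one faulty tree can move it while all the others are exact. The median rule, a standard way to combine classifiers \cite{Kittler}, turns out to be optimal.

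\begin{theorem}[Forest regret]\label{thm:forest}
Let $Q_1,\ldots,Q_{2t+1}$ be the tree estimates of a $(2t+1)$-forest. Let $\nu_i$ be the median of $Q_1(i),\ldots,Q_{2t+1}(i)$, and let $Q=\nu/|\nu|$. Then for every $P$ and every admissible $G$,
\[
R(P,Q)\leq\rho_G(P,q).
\]
No decoder for this code attains a constant smaller than one.
\end{theorem}
\begin{proof}
Let $T$ be the set of trees all of whose columns are in $G$. Since $|T|\geq t+1$, the median $\nu_i$ lies between $\min_{k\in T}Q_k(i)$ and $\max_{k\in T}Q_k(i)$. Hence $\psi(p_i,\nu_i)\leq\sum_{k\in T}\psi(p_i,Q_k(i))$. Summing over $i$ and using \eqref{eq:norm} and \eqref{eq:tree},
\[
R(P,Q)\leq\sum_{k\in T}R(P,Q_k)\leq\rho_G(P,q).
\]

For the last claim, let $P_0,P_1$ be the point masses on classes $0,1$. Exactly $2t+1$ columns put these classes on opposite sides. Every other column has an output that is exact for both, and we use it. Let $t$ of the separating columns be exact for $P_0$, let $t$ be exact for $P_1$, and let the last one output $1/2$. For each of $P_0,P_1$, some admissible $G$ has $\rho_G=\log2$. Every $Q$ has regret at least $\log2$ under one of them.
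\end{proof}

\section{Dense Codes\label{sec:dense}}
A code is \emph{dense} if $A_j\cup B_j=\Y$ for every $j$. These are the original binary codes of \cite{DB}. Under log-loss, their correcting power comes entirely from their OVA columns.

\begin{corollary}[Dense codes]\label{cor:dense}
A dense code corrects $t$ errors if and only if it contains each of the $K$ OVA columns at least $2t+1$ times, up to the order of the sides.
\end{corollary}
\begin{proof}
The OVA column of $i$ isolates $i$ from every $U$, and it is the only dense column that isolates $i$ from $\Y\setminus\{i\}$. So $\Delta$ is the least multiplicity of an OVA column.
\end{proof}

On the other hand, short dense codes attain the exponent $1/2$ of Theorem~\ref{thm:conv}. The proof combines the familiar use of random matrices for error correction over the reals \cite{CT} with smoothing.

\begin{theorem}[Square-root regret]\label{thm:sqrt}
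For all $K$ and $t$ there is a dense code of length $O(K+t)$ with the following property. For every $\epsilon>0$, some decoder satisfies
\[
R(P,Q)\leq\frac{\sqrt\epsilon}{2}+\frac{\rho_G(P,q)}{2\sqrt\epsilon}
\]
for all $P$, $q$ and admissible $G$. In particular, $R(P,Q)\leq\sqrt\epsilon$ whenever $\rho_G(P,q)\leq\epsilon$.
\end{theorem}
\begin{proof}
Let $\xi$ be uniform on $\{\pm1\}^K$ and let $A=\{i:\xi_i=1\}$. If $u\in\mathbb{R}^K$ is nonzero and sums to zero, then $u(A)\dfn\sum_{i\in A}u_i=\langle\xi,u\rangle/2$. The variable $\langle\xi,u\rangle$ is symmetric, with second moment $\|u\|_2^2$ and fourth moment at most $3\|u\|_2^4$. The Paley--Zygmund inequality gives $\Pr(u(A)\geq\|u\|_2/4)\geq3/32$.

For a class of sets of VC dimension $V$, the expected largest deviation of the empirical frequencies of $m$ independent samples from the true probabilities is $O(\sqrt{V/m})$ \cite[Theorem 8.3.23]{Ver}. Halfspaces in $\mathbb{R}^K$ have $V=K+1$. Take $m=\max\{c_0K,64t\}$ for a large enough absolute integer $c_0\geq4096$. There are then sets $A_1,\ldots,A_m$ such that every $u$ as above has $u(A_j)\geq\|u\|_2/4$ for at least $m/16$ indices. A set equal to $\emptyset$ or $\Y$ is never counted, and may be replaced by any proper nonempty set. The code has columns $(A_j,\Y\setminus A_j)$. Since $2t\leq m/32$, all admissible $G,G'$ satisfy
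\begin{equation}\label{eq:frame}
\sum_{j\in G\cap G'}u(A_j)^2\geq\frac{m}{512}\|u\|_2^2\geq8K\|u\|_2^2 .
\end{equation}

Let a distribution $Z$ and an admissible $G'$ jointly minimize $\sum_{j\in G'}(Z(A_j)-q_j)^2$. By Pinsker's inequality, the value of this objective at $(P,G)$ is at most $\rho_G/2$, and so the minimum is too. Hence $\sum_{j\in G\cap G'}(P(A_j)-Z(A_j))^2\leq2\rho_G$, and \eqref{eq:frame} gives
\begin{equation}\label{eq:brier}
\|P-Z\|_2^2\leq\frac{\rho_G}{4K}.
\end{equation}
Let $\tau=\sqrt\epsilon/(2K)$ and let $Q(i)$ be proportional to $Z(i)+\tau$. By \eqref{eq:norm} and \eqref{eq:psi},
\[
R(P,Q)\leq\sum_i\frac{(p_i-Z(i)-\tau)^2}{\tau}=\frac{\|P-Z\|_2^2}{\tau}+K\tau .
\]
Substituting \eqref{eq:brier} proves the claim.
\end{proof}

The bound is affine in $\rho_G$, so it can be averaged over $X$ as in Corollary~\ref{cor:cond}. Note also that \eqref{eq:brier} is a \emph{linear} bound on the multiclass squared-loss regret. The need for order $Kt$ classifiers therefore comes from the choice of loss, and is not inherent in estimating probabilities.

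\section{Randomized and Adaptive Reductions\label{sec:adaptive}}
We now enlarge the class of constructions in two ways. A \emph{randomized column} is a pair $a,b\in[0,1]^K$ with $a_i+b_i\leq1$. A sample of class $i$ gets the binary label one with probability $a_i$, gets the label zero with probability $b_i$, and is otherwise discarded. The regret is defined by \eqref{eq:rho}, with $\sum_ia_ip_i$ and $\sum_ib_ip_i$ as the masses of the two sides. The bound \eqref{eq:col} holds with the same substitution.

In an \emph{adaptive} reduction, column $j$ is a function of the earlier outputs $q_1,\ldots,q_{j-1}$. With observations, this means that the classifiers are trained in sequence, and a sample $(x,y)$ is relabeled according to the earlier outputs at $x$. The filter tree of \cite{ECT} is trained in this way. Definition~\ref{def:correct} applies without change.

\begin{theorem}[General lower bounds]\label{thm:general}
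A reduction with randomized columns that corrects $t$ errors has $m\geq(2t+1)(K-1)$ if it is nonadaptive, and $m\geq(t+1)K-1$ if it is adaptive.
\end{theorem}
\begin{proof}
The idea is to place the classes on widely separated scales, so that each classifier is sensitive to at most one of them. Let $\delta\in(0,1)$ and $\mu_i=\delta^{2i}$ for $i\in\Y$. Let $P$ be the normalization of $\mu$. For $1\leq i\leq K-1$, let $\mu^{(i)}$ be $\mu$ with its $i$th entry doubled, and let $P^{(i)}$ be its normalization. The normalizing sums tend to one as $\delta\to0$, and $\psi(2,1)>1/3$. So for all small $\delta$,
\begin{equation}\label{eq:sep}
R(P^{(i)},P)\geq\psi(P^{(i)}(i),p_i)\geq\mu_i/3 .
\end{equation}

Say that column $j$ \emph{sees} $i$ if the output $q_j$ that is exact for $P$ has $\rho_j(P^{(i)},q_j)>\delta\mu_i$. We claim that a column sees at most one class. Let $\alpha,\beta$ be the masses of its sides under $\mu$, where by symmetry $\beta\leq\alpha$. If $\beta=0$, then $b=0$ and the column sees no class. Otherwise let $\alpha'=\alpha+a_i\mu_i$ and $\beta'=\beta+b_i\mu_i$ be the masses under $\mu^{(i)}$. Since $|\mu^{(i)}|\geq1$, \eqref{eq:col} and the homogeneity of $\psi$ give
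\[
\rho_j(P^{(i)},q_j)\leq\psi(\alpha',\lambda\alpha)+\psi(\beta',\lambda\beta)\qquad\text{for every }\lambda>0 .
\]
For $\lambda=1$, \eqref{eq:psi} bounds the right side by $(a_i^2+b_i^2)\mu_i^2/\beta\leq\mu_i^2/\beta$. For $\lambda=\alpha'/\alpha$, it bounds the right side by $\beta$, because $\alpha'/\alpha$ and $\beta'/\beta$ both lie in $[1,2]$. A column that sees $i$ thus has $\delta^{2i+1}<\beta<\delta^{2i-1}$. These intervals are disjoint, which proves the claim.

Suppose that the reduction is nonadaptive and $m<(2t+1)(K-1)$. Some $i\geq1$ is seen by at most $2t$ columns. Partition them into $F_0,F_1$, each of size at most $t$. Let the outputs in $F_0$ be exact for $P^{(i)}$, and all others exact for $P$.

Suppose instead that it is adaptive and $m\leq(t+1)K-2$. Let the first $\min\{m,(t+1)(K-1)-1\}$ outputs be exact for $P$. Some $i\geq1$ is seen by at most $t$ of these columns, and we let $F_1$ consist of those that see it. Let $F_0$ be the set of all later columns, so that $|F_0|\leq t$, and let their outputs be exact for $P^{(i)}$.

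In either case, the regret under $P$ is zero outside $F_0$, so the decoder must output $P$. The regret under $P^{(i)}$ is at most $m\delta\mu_i$ outside $F_1$. By \eqref{eq:correct} and \eqref{eq:sep}, $1/3\leq Cm\delta$. This is false for small $\delta$.
\end{proof}

The number $(t+1)K-1$ is also the number of comparisons needed to find the largest of $K$ elements when $t$ answers may be lies \cite{RGL}. The adversary above, who saves the lies for the end, is borrowed from that kind of search problem. Attaining the bound here raises an additional difficulty. Sound classifiers may disagree by an unknown amount, so a disagreement does not reveal a fault.

\begin{theorem}[Adaptive tree regret]\label{thm:adaptive}
There is an adaptive reduction with $(t+1)K-1$ ordinary columns that corrects $t$ errors with constant $25K\lceil\log_2K\rceil^2$.
\end{theorem}
\begin{proof}
Fix a tree of depth $L=\lceil\log_2K\rceil$, and let $S_v$ be the set of leaves below a node $v$. Begin with $t+1$ classifiers at each internal node. Then run the following stages for $k=0,\ldots,t$.

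At each internal node $v$, consider the intervals $[u,u']$ whose endpoints are outputs at $v$ and which contain at least $t+1$ of those outputs, counted with multiplicity. Select one that minimizes
\[
\max\left\{(\sqrt{u'}-\sqrt u)^2,\ (\sqrt{1-u}-\sqrt{1-u'})^2\right\},
\]
and let $w_v\leq1$ be the minimum. Assign the intervals $[u,u']$ and $[1-u',1-u]$ to the two branches of $v$. For every node or leaf $v$, let $\underline s_v$ and $\overline s_v$ be the products of the lower and of the upper endpoints along the path from the root to $v$. Put
\[
\sigma_k\dfn\max_{v\text{ internal}}\underline s_vw_v ,
\]
and \emph{flag} a node attaining the maximum. If $k<t$, add one classifier at the flagged node. All ties are broken by a fixed rule.

This uses $(t+1)(K-1)+t=(t+1)K-1$ classifiers. The decoder picks the stage with the smallest $\sigma_k$ and normalizes the leaf values $\overline s_i$ of that stage.

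Fix $P$ and an admissible $G$, and assume that $\epsilon\dfn\rho_G(P,q)$ is finite. At any stage, each selected interval contains a sound output. Choosing one such output per node gives a tree estimate $Z$, depending on the stage. By \eqref{eq:tree} and the construction,
\begin{equation}\label{eq:Z}
D(P\|Z)\leq\epsilon,\qquad \underline s_v\leq Z(S_v)\leq\overline s_v\quad\text{for all }v.
\end{equation}

We first show that $\min_k\sigma_k\leq6\epsilon$. A node flagged $n_v\geq1$ times in total has $t+n_v$ outputs when it is last flagged. If at most $t$ of them are sound, then at least $n_v$ are faulty. Since $\sum_vn_v=t+1$, this cannot hold for every flagged node. So at some stage $k$, the flagged node $v$ has at least $t+1$ sound outputs. The smallest and largest of them, $u$ and $u'$, form a candidate interval. If $u=u'$, then $w_v=0$. Otherwise they come from distinct classifiers, and \eqref{eq:psi} with the triangle inequality gives $w_v\leq2r(p,u)+2r(p,u')$ for every $p\in[0,1]$. Taking $p$ to be the true branch probability, we get $P(S_v)w_v\leq2\epsilon$ in both cases. Furthermore, \eqref{eq:Z}, \eqref{eq:psi} and data processing give
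\[
\underline s_v\leq Z(S_v)\leq2P(S_v)+2\big(\sqrt{Z(S_v)}-\sqrt{P(S_v)}\big)^2\leq2P(S_v)+2\epsilon .
\]
Hence $\sigma_k=\underline s_vw_v\leq6\epsilon$.

Now consider the stage picked by the decoder, and its $Z$. If the branch from $v$ to a child $v'$ has interval $[b,b']$, then
\[
\sqrt{\overline s_{v'}}-\sqrt{\underline s_{v'}}
=\big(\sqrt{\overline s_v}-\sqrt{\underline s_v}\big)\sqrt{b'}+\sqrt{\underline s_v}\,\big(\sqrt{b'}-\sqrt b\big)
\leq\sqrt{\overline s_v}-\sqrt{\underline s_v}+\sqrt{6\epsilon}.
\]
So every leaf has $0\leq\sqrt{\overline s_i}-\sqrt{Z(i)}\leq L\sqrt{6\epsilon}$. If $\overline s_i\leq p_i$, then $\psi(p_i,\overline s_i)\leq\psi(p_i,Z(i))$ by monotonicity. Otherwise, \eqref{eq:psi} gives
\[
\psi(p_i,\overline s_i)\leq2\big(\sqrt{\overline s_i}-\sqrt{p_i}\big)^2\leq24L^2\epsilon+4\psi(p_i,Z(i)).
\]
By \eqref{eq:norm} and \eqref{eq:Z}, $R(P,Q)\leq(24KL^2+4)\epsilon\leq25KL^2\epsilon$.
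\end{proof}

\section{Examples\label{sec:examples}}
\subsection{Standard Codes}
Table~\ref{tab:codes} compares the two distances. The rows for dense codes follow from the proof of Corollary~\ref{cor:dense}, and those for trees and forests from Theorem~\ref{thm:length}. For all-pairs, $N(i,U)=|U|$. For the union of all-pairs and OVA, $N(i,U)=3$ if $|U|=1$, and $N(i,U)=|U|+1$ otherwise. Thus neither of these two codes corrects an error, but their union does.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|c|c|}
\hline
Code & Length & Hamming distance & $\Delta$ & Errors corrected\\
\hline\hline
Hadamard ($K\geq4$) & $K-1$ & $K/2$ & $0$ & no linear bound\\
Tree & $K-1$ & $1$ & $1$ & $0$\\
OVA & $K$ & $2$ & $1$ & $0$\\
All-pairs & $K(K-1)/2$ & $1$ & $1$ & $0$\\
Exhaustive (all dense columns) & $2^{K-1}-1$ & $2^{K-2}$ & $1$ & $0$\\
All-pairs and OVA & $K(K+1)/2$ & $3$ & $3$ & $1$\\
$(2t+1)$-forest & $(2t+1)(K-1)$ & $2t+1$ & $2t+1$ & $t$\\
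\hline
\end{tabular}
\caption{Output codes under log-loss\label{tab:codes}}
\end{table}

For a specific code, Lemma~\ref{lem:dec} can give a much smaller constant than Theorem~\ref{thm:ach}. For all-pairs,
\[
\E_P(f)=\sum_{i<k}\frac{p_ip_k}{p_i+p_k}(f_i-f_k)^2\geq\sum_{i<k}p_ip_k(f_i-f_k)^2=\Var_P(f).
\]
Minimum regret decoding therefore gives $R(P,Q)\leq\rho(P,q)$, the same guarantee that \cite{BO} obtained for OVA.

\subsection{Discussion}
\begin{enumerate}
\item \underline{The worst case:} Our lower bounds range over all posteriors and all outputs, as is appropriate when the binary learner is a black box. They rely on classes whose posterior probability is small. They do not assert that a particular learner produces the unfavorable outputs.
\item \underline{The constants:} The lengths $(2t+1)(K-1)$ and $(t+1)K-1$ are exact, and so is the constant for forests. We do not know whether the adaptive length can be attained with an absolute constant.
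\item \underline{Decoding cost:} The decoders of Theorems~\ref{thm:forest} and~\ref{thm:adaptive} run in polynomial time. Those of Theorems~\ref{thm:ach} and~\ref{thm:sqrt} enumerate admissible sets, and we make no claim about their efficiency.
\end{enumerate}

\section{Concluding Remarks\label{sec:conc}}
The ability of an output code to correct errors under log-loss is decided by its isolation distance. Each unit of this distance costs $K-1$ classifiers, and only unions of trees meet that cost. With a normalized median, any $2t+1$ trees keep the regret guarantee of a single tree, now summed over the sound classifiers, when $t$ classifiers fail arbitrarily.

The obstacle to shorter codes is that a posterior can have $K-1$ small probabilities on separate scales, while one binary classifier is sensitive to at most one of them. Every scale then needs its own redundancy. Adaptivity reduces the number of classifiers by less than half, whereas accepting square-root regret reduces it to $O(K+t)$.

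\end{document}
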